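# Equal Contraction, Unequal Utility: Total Variation and Local Privacy Under Full Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully interactive local protocols are considered under a joint constraint of $\varepsilon$-differential privacy and total variation $\eta$. The associated contraction coefficient $\kappa=\eta\tanh(\varepsilon/2)$ is commonly read as the fraction of the sample that survives privatization, which gives the effective sample size $n\varepsilon^2$ for pure privacy. It is shown that this reading can be wrong by a polynomial factor. For every $\varepsilon$ below an absolute constant and every large $m$, a statistical task is constructed that $m$ users solve at privacy level $1$, but that requires $\Omega(m^{3/2}/(\varepsilon^2\sqrt{\log m}))$ users at level $\varepsilon$, however much they interact. The task has a very large finite alphabet, which depends on $m$ and $\varepsilon$. In the opposite direction the reading is correct: if $16\varepsilon\le\varepsilon'\le1$, every $(\varepsilon,\eta)$-protocol with $n$ users can be simulated, up to any fixed error, by a fully interactive $(\varepsilon',\eta')$-protocol with $O((n\kappa+\varepsilon'^2)/\kappa')$ users. Hence, in this range and at equal contraction, a larger $\varepsilon$ with a smaller $\eta$ loses at most constants on every task, and gains a polynomial factor on some.

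## I. Introduction

In the local model, each user randomizes its own data before the analyst sees anything. The cost of doing so is usually measured by contraction. Duchi *et al.* [2] showed that an $\varepsilon$-locally differentially private ($\varepsilon$-LDP) mechanism shrinks KL divergence by a factor of order $\varepsilon^2$, and described the effect as a reduction of the sample size from $n$ to $n\varepsilon^2$.

Ghazi and Issa [1] proposed to track the total variation $\eta$ of a mechanism alongside $\varepsilon$. They found the largest KL contraction coefficient under both constraints [1, Theorem 5]:
$$\kappa(\varepsilon,\eta)=\eta\,\frac{e^\varepsilon-1}{e^\varepsilon+1}.$$
Their central limit theorem for composition also depends only on the products $\varepsilon\eta$ [1, Theorem 3]. They make two suggestions to a designer: use $\kappa$ as a proxy for utility, and consider raising $\varepsilon$ while lowering $\eta$.

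These suggestions lead to a basic question. When $\varepsilon$ is bounded, does utility depend on two parameters, or only on $\kappa$? We answer it for fully interactive protocols, in which a user may speak many times under one privacy budget. Our contributions are the following.

- We prove that $\kappa$ does not determine sample complexity, even for pure privacy. Lowering $\varepsilon$ by a sufficiently large constant factor can raise the number of users from $m$ to order $m^{3/2}/\sqrt{\log m}$, on a task built for this purpose (Section III).
- We prove that, for $16\varepsilon\le\varepsilon'\le1$, moving from $\varepsilon$ to $\varepsilon'$ is always possible at the rate that $\kappa$ predicts (Section IV).
- We deduce that, in the same range, a total variation constraint can be met by random erasure at no more than constant cost (Section IV).

**Prior Work:** Duchi and Rogers [3] extended lower bounds of the form $n\varepsilon^2$ to fully interactive protocols. Asoodeh and Zhang [4] found sharp contraction coefficients for pure privacy. Joseph *et al.* [5], [6] separated full from sequential interaction at a fixed $\varepsilon$. For tasks derived from two-party communication problems, [6] shows that sequential sample complexity does scale as $1/\varepsilon^2$, using the noisy-channel simulation of Braverman and Mao [7]. We know of no earlier task on which the fully interactive sample complexity grows faster than this scaling allows.

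Several ingredients below are borrowed. Inputs that act at hidden depths of a tree come from the hidden layers problem [8], [9], which [6] brought to local privacy. Lemma 1 is the idea of Kairouz *et al.* [10] that randomized response dominates interactive protocols on one-bit inputs. Lemma 3 uses conditioning to remove correlations, as in [11]. Section IV uses the complex Riesz products of Salem and Zygmund [12].

## II. Preliminaries and Definitions

Users hold i.i.d. samples from an unknown distribution $P$ on a finite alphabet $\mathcal X$. A *task* specifies a family of distributions and, for each, a set of correct outputs. Success probabilities are worst-case over the family. The letters $C$ and $c$ denote positive absolute constants.

**Definition 1 (Protocol).** For each value of the public randomness, a fully interactive protocol is a finite rooted tree whose nodes are called histories. At an internal history $h$, a user $i(h)$ holding $x$ sends a message drawn from $Q_h(\cdot|x)$, which selects a child. Each leaf carries an output.

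Let $p_i(h|x)$ be the product of the probabilities of user $i$'s messages along $h$, on input $x$.

**Definition 2 (Privacy).** A protocol is *$\varepsilon$-LDP* if $p_i(h|x)\le e^\varepsilon p_i(h|x')$ for all $i,h,x,x'$. It is an *$(\varepsilon,\eta)$-protocol* if, in addition, changing one user's input changes the law of the transcript by at most $\eta$ in total variation, whatever rule the other users follow to choose their messages.

When each user speaks once, these are the constraints of [1, Section VII]. Every $\varepsilon$-LDP protocol satisfies the second condition with $\eta=\tanh(\varepsilon/2)$, so we assume $0<\eta\le\tanh(\varepsilon/2)$.

**Remark 1 (Erasure).** Suppose each user privately agrees to take part with probability $\eta/\tanh(\varepsilon/2)$, and an $\varepsilon$-LDP protocol is run on those who agree. The result is an $(\varepsilon,\eta)$-protocol. This is the conversion used in [1, Theorem 7].

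Fix a reference input $x_0$ and put $L_i(h,x)=p_i(h|x)/p_i(h|x_0)$. When user $i$ behaves as on input $x_0$, this is a martingale, and it moves only when $i$ speaks. We use two elementary facts.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be martingales with values in $[-1,1]$ that start at $0$, where $\xi_i$ moves only when user $i$ speaks. Given the final transcript, draw independent signs $\omega_i$ whose means are the final values of the $\xi_i$. Then $\omega$ is uniform on $\{\pm1\}^N$.*

*Proof:* Any nonempty product of distinct $\xi_i$ is a martingale starting at $0$. Hence every nonempty product of the $\omega_i$ has mean zero. ∎

**Lemma 2.** *Let $p_t(z)$ be the posterior probability at time $t$ that a discrete variable $U$ equals $z$, and let $\lambda>0$, $w\ge1$. The expected number of values $z$ for which $p_t(z)$ ever reaches $\lambda$ is at most $1/\lambda$. The probability that $p_t(U)$ reaches $\lambda$ and later falls below $\lambda/w$ is at most $1/w$.*

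*Proof:* By optional stopping, $p_t(z)$ reaches $\lambda$ with probability at most $\Pr(U=z)/\lambda$. Given that it later falls below $\lambda/w$, the event $U=z$ has probability at most $\lambda/w$. Sum over $z$. ∎

## III. Main Result: Contraction Does Not Determine Sample Complexity

**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let $0<\varepsilon'\le1$ and $0<\varepsilon\le c\varepsilon'$, and let $s\ge10$ and $m\ge2$ be integers with $m\ge C\varepsilon'^{-4}s^2\log m$. There is a task on a finite alphabet such that:*

1. *an $\varepsilon'$-LDP protocol with $m$ users solves it with probability $0.95$;*
2. *every $\varepsilon$-LDP protocol that solves it with probability $1/3$ has at least $c\,s\,m\,(\varepsilon'/\varepsilon)^2$ users.*

The rule $n\varepsilon^2$ predicts $m(\varepsilon'/\varepsilon)^2$ users, so it is off by the factor $s$. Taking $\varepsilon'=1$ and $s$ of order $\sqrt{m/\log m}$ gives the bound in the abstract.

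### A. Comparison

Take $\varepsilon'=1$ and apply Remark 1 with $\eta=\varepsilon^2$. This solves the task with $O(m/\varepsilon^2)$ users, and changing one user's input changes the transcript by $O(\varepsilon^2)$ in KL divergence. That is the same information budget as an $\varepsilon$-LDP user has. Therefore no argument that uses privacy only through this budget, such as the KL-based bounds of [3], can prove Theorem 1.

### B. Discussion

In the task, the population consists of $s$ types. A single user has only one type, so if its messages favor one type, they do not favor the others. Many weak users can together reproduce the bias of one strong user, but they do not reproduce this exclusion. They could correct for it by measuring their joint progress along the way. The task prevents this by hiding the scale on which such measurements would have to be made.

The alphabet is enormous, and $c$ is small. We do not know whether the exponent $3/2$ is optimal. No separation is claimed for sequential or non-interactive protocols. The proxy in [1] was proposed for single mechanisms, so no theorem there is contradicted.

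### C. Proof

#### 1) The task

Put $a=\frac12\tanh(\varepsilon'/2)$, so that $\varepsilon'/5\le a\le\varepsilon'/4$. Let $B$ and $K$ be large integers. Consider the tree of height $B^K$ whose edges are labeled by $\{\pm1\}^m$. For a path $\pi=(y_0,\dots,y_{B^K-1})$, let $\pi_b$ be its node at depth $b$.

An input is a pair $x=(d,f)$, where $d\in\{0,\dots,B^K-1\}$ is a depth and $f$ maps nodes to $\{\pm1\}^m$. Its agreement with $\pi$ is the coordinatewise product
$$\sigma(x,\pi)=f(\pi_d)\odot y_d\in\{\pm1\}^m .$$

The distribution $P$ is uniform on $s$ inputs $x_u=(d_u,f_u)$ with distinct depths, called types. Write $\sigma_u=\sigma(x_u,\pi)$ and $\Sigma_j=\sum_{u}\sigma_{uj}$. The protocol must output a path for which
$$\frac1m\sum_{j=1}^m\Sigma_j\ge a,\qquad \frac1m\sum_{j=1}^m\Sigma_j^2\le s+\frac{a^2}4. \tag{1}$$

#### 2) Achievability

The path is built one edge at a time, and user $j$ supplies coordinate $j$ of every edge. It sends fair signs except at its own depth $d$, where it sends $f(\pi_d)_j$ with probability $(1+2a)/2$. Likelihood ratios are at most $(1+2a)/(1-2a)=e^{\varepsilon'}$.

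Given the users' types, the signs $\sigma_{uj}$ are independent. The sign $\sigma_{uj}$ has mean $2a$ if user $j$ has type $u$, and mean $0$ otherwise. So the $\Sigma_j$ are i.i.d., with $\mathbf E\Sigma_j=2a$, $\mathbf E\Sigma_j^2=s$ and $\mathbf E\Sigma_j^4\le3s^2$. By Chebyshev's inequality, (1) holds with probability $0.95$.

#### 3) Converse

Independent signs with total mean $a$, spread over many types, have $\mathbf E\Sigma_j^2\approx s+a^2$ and violate (1). The following lemma, proved in Appendix A, makes this robust.

**Lemma 3.** *Let $q=q_1\otimes\dots\otimes q_s$ be a product law on $(\{\pm1\}^m)^s$. The set of $\sigma$ that satisfy (1) and $q(\sigma)\le2^{-sm}e^{a^2m/8}$ has $q$-probability at most $\exp(-a^4m/(96s^2))$.*

We show that, at the moment the protocol commits to the relevant part of its path, the posterior of $\sigma$ is a product law of this kind.

**Setup.** Consider an $\varepsilon$-LDP protocol with $N=\lfloor c_0a^2sm/\varepsilon^2\rfloor$ users, where $\varepsilon\le c_0a$ and $c_0$ is a small absolute constant. Put $W=m^5$. We write $o(1)$ for quantities that tend to $0$ as $B,K\to\infty$, with the other parameters fixed, uniformly over protocols.

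Write depths with $K$ digits in base $B$, and draw the instance as follows.

- Choose $k$ uniformly from $\{1,\dots,K\}$.
- Let $I$ be the interval of depths with a uniformly chosen prefix of $k-1$ digits.
- Draw the $d_u$ independently and uniformly from $I$, and the $f_u$ independently and uniformly.

The depths are distinct with probability $1-o(1)$. Each $x_u$, taken alone, is independent of $k$. Let $J_u\subset I$ be the interval of depths that share their first $k$ digits with $d_u$. Let $S_i$ be the type of user $i$, and $S=(S_i)$. It suffices to show that the average success probability is at most $1/4+o(1)$, so we may fix the public randomness.

We may also assume that every message is a bit, each value of which has probability at least $1/3$ on every input. Indeed, generate a message from $Q_h(\cdot|x_0)$ using fair bits. On input $x$, weight the resulting bit strings by $Q_h(\cdot|x)/Q_h(\cdot|x_0)\in[e^{-2\varepsilon},e^{2\varepsilon}]$, and send the bits one by one. The new likelihoods are averages of old ones, so privacy is preserved. Truncating after many bits costs an arbitrarily small error. Under this assumption, one message multiplies any posterior probability by at most $3$.

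Let $h_t$ be the history at time $t$, and let $\mathbf P$ be the true joint law. Let $\mathbf R$ be the law in which all users behave as on $x_0$. Let $\mathbf R^u$ be the law in which only the users of type $u$ do so. Put
$$D^u_t=\prod_{i:S_i=u}L_i(h_t,x_u),$$
with final value $D^u$. Then $d\mathbf P/d\mathbf R=\prod_uD^u$ and $d\mathbf P/d\mathbf R^u=D^u$. The three laws have mutual densities at most $e^{\varepsilon N}$, so they have the same events of probability $o(1)$. Lemma 1 with $\xi_i=(L_i-1)/(2\varepsilon)$, together with Jensen's inequality, gives
$$\mathbf E_{\mathbf R^u}(D^u)^2\le(1+4\varepsilon^2/s)^N\le e^{4\varepsilon^2N/s}. \tag{2}$$

Let $\mathcal F_t$ be generated by $(k,I,S,h_t)$. Given $\mathcal F_t$, the inputs $x_1,\dots,x_s$ are independent under $\mathbf P$, because the likelihood factorizes. The same holds at stopping times.

**Step 1: Commitment times.** Fix $u$, and write $I=[b_1,b_4)$ and $J_u=[b_2,b_3)$. Put $p_t(v)=\mathbf P(v\in\pi\mid\mathcal F_t)$. For $r=1,\dots,4$, list the nodes of depth $b_r$ in the order in which $p_t$ first reaches $W^{-r}$, breaking ties in a fixed way.

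For an index $\nu=(\nu_1,\dots,\nu_4)$, let $v_r$ be node number $\nu_r$ in list $r$, and let $T_r$ be the time it enters the list. If there is no such node, set $T_r=\infty$. Define
$$\rho^-=T_1,\qquad\rho^+=T_1\vee T_4,\qquad\alpha=(T_2\vee\rho^-)\wedge\rho^+,\qquad\beta=(T_3\vee\alpha)\wedge\rho^+ .$$
These satisfy $\rho^-\le\alpha\le\beta\le\rho^+$, and they are stopping times once $J_u$ is given. The objects $v_1,v_4,\rho^-,\rho^+$ depend on neither $u$ nor $J_u$.

The *true index* is the one with all $v_r\in\pi$. Call it *regular* if $\nu_r\le W^{r+1}$ for all $r$, and
$$p_t(v_r)\ge2W^{-r-1}\quad\text{for all } t\ge T_r \text{ and } r\le3. \tag{3}$$
Below we only consider indices with $\nu_r\le W^{r+1}$. There are at most $W^{14}$ of them, and at most $W^7$ pairs $(\nu_1,\nu_4)$.

If $J_u$ were redrawn uniformly inside $I$, Lemma 2 and Markov's inequality would give regularity with probability at least $1-10/W$. Redrawing changes the law of $(k,I,J_u,S,\text{transcript})$ by only $o(1)$, as we now check.

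Let $\bar D^u_j$ be the $\mathbf R$-expectation of $D^u$ given $S$, the transcript, and the first $j$ digits of $d_u$. This is a martingale in $j$, bounded by $e^{\varepsilon N}$. Since $k$ is uniform,
$$\mathbf E_{\mathbf R}(\bar D^u_k-\bar D^u_{k-1})^2\le e^{2\varepsilon N}/K.$$
The density of the original law is $\bar D^u_k\prod_{u'\ne u}\bar D^{u'}_{k-1}$, and redrawing replaces $\bar D^u_k$ by $\bar D^u_{k-1}$. Hence the true index is regular with probability at least $1-10/W-o(1)$.

**Step 2: Lists of likely values.** Fix $(\nu_1,\nu_4)$. On $\{\rho^+<\infty\}$, the node $v_4$ lies below every depth $d_u$, so it determines $\sigma(x_u,v_4)$. Let $q_u$ be the law of this vector given $\mathcal F_{\rho^+}$. The joint conditional law is $q=\bigotimes_uq_u$.

For a large absolute constant $C_1$, put
$$\Delta=C_1\Big(\log W+\frac{\varepsilon^2m}s+\frac{\varepsilon^2N}{s^2}\Big),\qquad\Delta'=C_1\Big(\log W+\frac{\varepsilon^2N}s\Big).$$
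Define the list $A_u=\{z:q_u(z)>2^{-m}e^{\Delta}\}$, and define $A'_u$ in the same way with $\Delta'$. Both are empty if $\rho^+=\infty$. Note that $|A_u|\le2^me^{-\Delta}$ and $|A'_u|\le2^me^{-\Delta'}$.

Under $\mathbf R^u$, the vector $\sigma(x_u,v_4)$ is uniform given $\mathcal F_{\rho^+}$. By Cauchy–Schwarz and (2), it lies in $A'_u$ with $\mathbf P$-probability at most $e^{2\varepsilon^2N/s-\Delta'/2}\le W^{-8}$. Summing over the pairs, for the true index,
$$\sigma_u\notin A'_u\ \text{ except with probability } 11/W+o(1). \tag{4}$$
Steps 3–5 show that, with high probability, the stronger property $\sigma_u\notin A_u$ holds for all types but at most one.

**Step 3: Quiet periods.** Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the inputs other than $x_u$. For $A\subseteq\{\pm1\}^m$, put $r_t(A)=\mathbf R^u(A_u=A\mid\mathcal G_t)$. Under $\mathbf R^u$, the input $x_u$ is independent of $\mathcal G_\infty$ given $I$. So revealing $x_u$ does not change $r_t$.

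We claim that, outside an event of probability $o(1)$, a regular true index satisfies
$$D^u_\alpha\le2D^u_{\rho^-},\qquad D^u_{\rho^+}\le2D^u_\beta,\qquad r_\beta(A_u)\le2r_\alpha(A_u). \tag{5}$$

Put $\zeta=W^{-4}e^{-2\varepsilon N}$. Say that time $t$ is *spent in* the depth range $[b,b')$ if the following holds: an independent $\mathbf R$-completion of $h_t$ outputs, with probability at least $\zeta$, a path through $\pi_b$ that avoids $\pi_{b'}$. This notion depends only on the transcript. A given time is spent in at most $1/\zeta$ pairwise disjoint ranges.

If $T_r\le t<T_{r+1}$, then (3) gives $p_t(v_r)-p_t(v_{r+1})\ge W^{-4}$. Posteriors under $\mathbf P$ and $\mathbf R$ differ by a factor of at most $e^{2\varepsilon N}$, so $t$ is spent in $[b_r,b_{r+1})$. Consequently, times in
$$[\rho^-,\alpha),\qquad[\alpha,\beta),\qquad[\beta,\rho^+)$$
are spent in $[b_1,b_2)$, in $J_u$, and in $[b_3,b_4)$, respectively.

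Under $\mathbf R$, the martingale $D^u$ has expected predictable quadratic variation at most $e^{2\varepsilon N}$. It is a function of $(x_u,S,\text{transcript})$, and this triple is independent of $k$. For fixed $d_u$, the $2K$ ranges $[b_1,b_2)$ and $[b_3,b_4)$ obtained as $k$ varies are pairwise disjoint. Thus the expected variation over the times spent in the two actual ranges is at most $e^{2\varepsilon N}/(\zeta K)=o(1)$.

Under $\mathbf R^u$, the vector martingale $r_t$ has expected predictable quadratic variation at most $1$. The interval $J_u$ is uniform among $B$ disjoint ranges, independently of $\mathcal G_\infty$. Thus the expected variation over the times spent in $J_u$ is at most $1/(\zeta B)=o(1)$.

For a martingale $Z$ with predictable quadratic variation $V$, and stopping times $T\le T'$, Chebyshev's inequality applied to the stopped martingale gives
$$\Pr\big(|Z_{T'}-Z_T|>\delta,\ V_{T'}-V_T\le\delta^3\big)\le\delta .$$
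Apply this to each of the at most $W^{14}$ indices, and let $\delta\to0$ slowly. Outside an event of probability $o(1)$, the three increments relevant to (5) are at most $\delta$ for a regular true index. Finally, $D^u_t\ge e^{-\varepsilon N}$ always, and $r_\alpha(A_u)<\delta$ has $\mathbf R^u$-probability at most $2^{2^m}\delta$ for each index. This proves (5).

**Step 4: At most one type has spoken in advance.** For a node $v$ of depth $b_1$, let $T(v)$ be the time it enters list $1$. Let $F_{u,v}$ be the restriction of $f_u$ to the subtree rooted at $v$. Consider the law of $F_{u,v}$ given $(\mathcal F_{T(v)},d_u)$. Call $u$ *exposed at $v$* if $T(v)<\infty$ and the density of this law with respect to the uniform law exceeds $2$ at the actual value of $F_{u,v}$.

Let $\delta_{u,v}$ be the probability of exposure given $\mathcal F_{T(v)}$, with value $0$ if $T(v)=\infty$. Since $y\log y-y+1\ge y/6$ for $y\ge2$, the probability of exposure is at most six times the information revealed about $F_{u,v}$. The $F_{u,v}$ are independent across $v$. Hence, with $\mathsf I$ denoting mutual information,
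$$\sum_v\mathbf E\,\delta_{u,v}\le6\,\mathsf I(f_u;\text{transcript}\mid\mathcal F_0,d_u)\le6\,\mathbf E_{\mathbf P}\log D^u\le\frac{24\varepsilon^2N}s\le m,$$
where the third inequality uses (2).

If $T(v)=0$, no type is exposed at $v$. Otherwise $p_{T(v)}(v)\le3/W$. Distinct types are independent given $\mathcal F_{T(v)}$. So the probability that $u\ne u'$ are both exposed at $\pi_{b_1}$ is at most
$$\sum_v\mathbf E\min\Big\{\frac3W,\ \delta_{u,v}\delta_{u',v}\Big\}\le\sqrt{\frac3W}\sum_v\mathbf E\,\frac{\delta_{u,v}+\delta_{u',v}}2\le m\sqrt{\frac3W}.$$
Therefore, except with probability $2s^2m/\sqrt W$, at most one type is exposed at $\pi_{b_1}$.

**Step 5: An unexposed type avoids its list.** Represent $S_i$ by two independent variables: a flag $\chi_i\sim\mathrm{Bernoulli}(1/s)$, and a type $S'_i$ uniform among those other than $u$. Set $S_i=u$ if $\chi_i=1$, and $S_i=S'_i$ otherwise. Let $\mathcal Z=(k,I,x_1,\dots,x_s,S')$. Define three laws on completions of a history $h$:
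$$X_h=\mathbf P(\cdot\mid h,\mathcal Z,\chi),\qquad Y_h=\mathbf P(\cdot\mid h,\mathcal Z),\qquad Y^0_h=\mathbf P(\cdot\mid h,\mathcal Z,\chi=0).$$
The last of these does not depend on $x_u$. Put $U=(\sigma_u,\pi_{b_1})$, and write $X_t(z,v)$ for the $X_{h_t}$-probability that $U=(z,v)$. Define $Y_t(z,v)$ likewise.

The next lemma, proved in Appendix B, is where a small $\varepsilon$ matters. It says that knowing which users have type $u$ helps little in predicting $U$.

**Lemma 4.** *Let $\gamma=20\varepsilon^2/s$, $\ \Gamma=12W^3\,2^{4\gamma m}$ and $\Lambda=e^{10\varepsilon^2N/s^2}$.*

*(a) Every function $0\le\varphi\le1$ of the transcript satisfies $\mathbf E_{Y_h}\varphi\le\Lambda(\mathbf E_{Y^0_h}\varphi)^{1/2}$.*

*(b) Except with probability $3(2m+1)/W$, at all times $X_t(U)\le\Gamma\,(Y_t(U)+4^{-m})$.*

Fix an index $\nu$, and let $E_\nu$ be the event that it is the true one. When $\beta<\infty$, at least one of $v_3,v_4$ is known at time $\beta$. Let $z^\circ=\sigma(x_u,v_3)$ if $T_3\le\beta$, and $z^\circ=\sigma(x_u,v_4)$ otherwise. On $E_\nu$ we have $z^\circ=\sigma_u$. Consider the following conditions.

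- (C1) $D^u_\alpha\le2D^u_{\rho^-}$, and $u$ is not exposed at $v_1$.
- (C2) $X_\alpha(z^\circ,v_1)\le\Gamma(Y_\alpha(z^\circ,v_1)+4^{-m})$.
- (C3) $\mathbf P(E_\nu\mid\mathcal F_\beta,x_1,\dots,x_s)\ge W^{-15}$.

All three are determined at time $\beta$, given $\mathcal Z$ and $\chi$. Let $\mathcal C$ be their intersection with $\{\beta<\infty\}$. The probability that $E_\nu$ occurs while (C3) fails is at most $W^{-15}$, which sums to at most $1/W$ over the indices. We now bound
$$e_\nu=\mathbf P\big(E_\nu,\ \sigma_u\in A_u,\ \mathcal C,\ (5)\big).$$

*First, replace the list by one drawn at time $\alpha$.* Put $\varphi(z)=\sum_{A\ni z}r_\alpha(A)$. Then $0\le\varphi\le1$ and $\sum_z\varphi(z)\le2^me^{-\Delta}$. Drop $E_\nu$, change measure at time $\rho^+$, and use the second inequality in (5):
$$e_\nu\le2\,\mathbf E_{\mathbf R^u}\Big[D^u_\beta\,\mathbf 1_{\mathcal C}\,\mathbf 1\{z^\circ\in A_u,\ r_\beta(A_u)\le2r_\alpha(A_u)\}\Big].$$
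Under $\mathbf R^u$, given everything at time $\beta$, the list $A_u$ has law $r_\beta$. Hence
$$e_\nu\le4\,\mathbf E_{\mathbf P}[\mathbf 1_{\mathcal C}\,\varphi(z^\circ)].$$

*Second, remove the flags.* By (C3), we may reinsert $E_\nu$ at the cost of a factor $W^{15}$. On $E_\nu$ we have $U=(z^\circ,v_1)$. Let $\mathcal C_1$ be the event that $\alpha<\infty$ and (C1) holds. Conditioning at time $\alpha$ and using (C2),
$$e_\nu\le4W^{15}\Gamma\Big(\mathbf E_{\mathbf P}\Big[\mathbf 1_{\mathcal C_1}\sum_z\varphi(z)Y_\alpha(z,v_1)\Big]+e^{-\Delta}\Big).$$

*Third, remove type $u$ from the rest of the protocol.* Let $\psi$ be the expectation of $\varphi(\sigma(x_u,\tilde\pi))\mathbf 1\{v_1\in\tilde\pi\}$ when the path $\tilde\pi$ is drawn from $Y^0_{h_\alpha}$. By Lemma 4(a) and Jensen's inequality, the expectation in the last display is at most $\Lambda(\mathbf E_{\mathbf P}[\mathbf 1_{\mathcal C_1}\psi])^{1/2}$. By (C1),
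$$\mathbf E_{\mathbf P}[\mathbf 1_{\mathcal C_1}\psi]\le2\,\mathbf E_{\mathbf R^u}\Big[D^u_{\rho^-}\,\mathbf 1\{\alpha<\infty,\ u\text{ is not exposed at }v_1\}\,\psi\Big].$$

Under $\mathbf R^u$, the function $f_u$ is uniform and independent of everything else. Both $\psi$ and the indicator depend on $f_u$ only through $F_{u,v_1}$. Integrate over the remaining values of $f_u$. For an unexposed type, this replaces $D^u_{\rho^-}$ by at most twice its average over all of $f_u$.

For each path $\tilde\pi$ through $v_1$, a uniform $F_{u,v_1}$ makes $\sigma(x_u,\tilde\pi)$ uniform. So $\psi$ averages to at most $e^{-\Delta}$. Since $D^u_{\rho^-}$ has mean at most $1$, we obtain $\mathbf E_{\mathbf P}[\mathbf 1_{\mathcal C_1}\psi]\le4e^{-\Delta}$.

Combining the three estimates and summing over indices,
$$\sum_\nu e_\nu\le12\,W^{29}\,\Gamma\Lambda\,e^{-\Delta/2}\le1/W,$$
provided $C_1$ is large enough.

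**Step 6: Conclusion.** Take a union bound over $u$. Outside an event of probability
$$O\big(sm/W+s^2m/\sqrt W\big)+o(1),$$
the true indices are regular, (4) holds for every type, and $\sigma_u\notin A_u$ for all types but at most one. In that case
$$q(\sigma)\le2^{-sm}e^{s\Delta+\Delta'}.$$
Moreover,
$$s\Delta+\Delta'\le2C_1\big(s\log W+\varepsilon^2m+\varepsilon^2N/s\big)\le a^2m/8,$$
if $c_0$ is small and the constant $C$ in the theorem is large.

Now apply Lemma 3, conditionally on $\mathcal F_{\rho^+}$, to each of the at most $W^7$ pairs $(\nu_1,\nu_4)$. The probability of success is at most
$$W^7\exp\Big(-\frac{a^4m}{96s^2}\Big)+O\big(sm/W+s^2m/\sqrt W\big)+o(1).$$
Since $W=m^5$ and $m\ge C\varepsilon'^{-4}s^2\log m$, this is at most $1/4+o(1)$. Choosing $B$ and $K$ large completes the proof of Theorem 1. ∎

## IV. Simulation at a Larger Privacy Level

Theorem 1 concerns lowering $\varepsilon$. Raising it behaves as the contraction coefficient predicts.

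**Theorem 2.** *Let $16\varepsilon\le\varepsilon'\le1$ and $0<\tau<1$. For every $(\varepsilon,\eta)$-protocol with $n$ users, there is a fully interactive $\varepsilon'$-LDP protocol with*
$$M=\left\lceil\frac{C\,n\,\varepsilon\eta}{\varepsilon'^2\tau^2}\right\rceil$$
*users that produces the original transcript to within $\tau$ in total variation, for every $P$. The constant does not depend on the alphabet or on the number of rounds.*

With $\varepsilon'=16\varepsilon$ and fixed $\tau$, only $O(n\eta/\varepsilon+1)$ users are needed. This is the order of the number who remain after the erasure of Remark 1. So, for $\varepsilon\le1/16$ and up to a constant factor in $\varepsilon$, Theorem 2 is a converse to [1, Theorem 7] for all tasks at once.

**Corollary 1.** *Let $\varepsilon'\le1$, $\kappa=\kappa(\varepsilon,\eta)$ and $\kappa'=\kappa(\varepsilon',\eta')$. All protocols below are fully interactive.*

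1. *Suppose $16\varepsilon\le\varepsilon'$. A task solved with probability $p$ by $n$ users under $(\varepsilon,\eta)$ is solved with probability $p-\tau$ by $C_\tau(n\kappa+\varepsilon'^2)/\kappa'$ users under $(\varepsilon',\eta')$, where $C_\tau$ depends only on $\tau$.*
2. *Suppose $\varepsilon\le c\varepsilon'$, and let $s,m$ be as in Theorem 1. Some task is solved with probability $0.9$ by $Cm\varepsilon'^2/\kappa'$ users under $(\varepsilon',\eta')$, while success probability $1/2$ under $(\varepsilon,\eta)$ requires $c\,s\,m\,\varepsilon'^2/\kappa$ users.*

*Proof:* The erasure in Remark 1 keeps a user with probability of order $\kappa'/\varepsilon'^2$. Combining it with Theorem 2, and with Chebyshev's inequality for the number of participants, gives the first claim. Combining it with Theorem 1 gives the upper bound in the second.

For the lower bound, Theorem 2 with $\tau=0.1$ turns an $(\varepsilon,\eta)$-protocol into a $16\varepsilon$-LDP protocol with $\lceil Cn\kappa/\varepsilon^2\rceil$ users. Apply Theorem 1 at level $16\varepsilon$. ∎

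### Proof of Theorem 2

Each new user plays many of the original users, and the assignment is omitted from the output. Fix the original public randomness. Put $b=\varepsilon'/4\in[4\varepsilon,1/4]$ and $\ell_i=L_i-1$, so that $|\ell_i|\le2\varepsilon$. Write $Pg=\sum_xP(x)g(x)$. The original transcript has density $\prod_i(1+P\ell_i)$ with respect to the law $\mathbf R$ in which all inputs are $x_0$.

#### 1) A bounded complex martingale

Fix $i$ and $x$. Define $V$ backwards from the leaves, where $V=\ell_i^2$. At histories where $i$ speaks, $V$ is the $Q_h(\cdot|x_0)$-average over the children. At all other histories it is the maximum over the children.

Then $\ell_i^2\le V\le4\varepsilon^2$. At the root, $V$ is the mean of the final $\ell_i^2$ under some rule for the other users. By Definition 2, it is therefore at most $2\varepsilon\cdot2\eta$.

Let $G=1-V/b^2\in[3/4,1]$, with value $G_0$ at the root. Define a process $R$ that starts at $1$, is multiplied by the same factor as $G$ whenever $i$ speaks, and is otherwise constant. Since $G$ cannot decrease at the other steps, $0<R\le G/G_0$. Set
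$$F_i=R+\mathrm i\,\ell_i/b,\qquad\mathrm i=\sqrt{-1}.$$
This is an $\mathbf R$-martingale that starts at $1$ and moves only when $i$ speaks. Using $(1-z)^2+z\le1$ with $z=\ell_i^2/b^2$,
$$|F_i|\le1/G_0\le e^{8\varepsilon\eta/b^2}.$$
Consequently, whatever the other users do, as long as $i$ behaves as on $x_0$,
$$\mathbf E|F_i-1|^2=\mathbf E|F_i|^2-1\le32\varepsilon\eta/b^2. \tag{6}$$

#### 2) The simulation

Let $k=\lfloor b^2/(16\varepsilon\eta)\rfloor\ge1$. For large $C$ we have $M\ge2n/k$. Choose uniformly an assignment $J$ of the $n$ original users to the $M$ new users, subject to each new user receiving at most $k$. Put
$$\Pi_j=\prod_{i:J_i=j}F_i,\qquad W_j=1+b\,\mathrm{Im}\,\Pi_j .$$
Then $|\Pi_j|\le e^{1/2}<1.65$, so $W_j$ is an $\mathbf R$-martingale with values in $[0.58,1.42]$.

At history $h$, the new user $j=J_{i(h)}$, holding $x$, sends $y$ with probability
$$Q_h(y|x_0)\,\frac{W_j(hy,x)}{W_j(h,x)}.$$
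Its likelihood ratios are at most $(1+1.65b)/(1-1.65b)\le e^{4b}$, so the protocol is $\varepsilon'$-LDP. Given $J$, the transcript has density $\prod_jPW_j$ with respect to $\mathbf R$.

#### 3) The error

We apply the chain rule to the KL divergence from the simulated transcript to the original one. By convexity, at the steps of user $i$ we may also condition on the assignments of all the other users. Then $J_i$ is uniform on a set $\mathcal J$ of new users that still have room, and $|\mathcal J|\ge M/2$.

Let $\Pi^-_j$ and $W^-_j$ be defined without user $i$. Let $\mathbf S^-$ be the law with density $\prod_jPW^-_j$. Put
$$K_j(x)=\frac{\Pi^-_j(x)}{PW^-_j},\qquad H(x)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}K_j(x).$$
Averaging over $J_i$, the simulated transcript has density
$$1+b\,P\,\mathrm{Im}\big[H(F_i-1)\big]=1+P\ell_i+e,\qquad e=b\,P\,\mathrm{Im}\big[(H-1)(F_i-1)\big],$$
with respect to $\mathbf S^-$. This density is an average of ratios $PW_j/PW_j^-$, so it lies in $[0.4,2.5]$.

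Consider a step of user $i$, and write $\partial$ for the increment over that step. Relative to $Q_h(\cdot|x_0)$, the simulated and original message probabilities differ by
$$\frac{(1+P\ell_i)\,\partial e-e\,\partial(P\ell_i)}{(1+P\ell_i)(1+P\ell_i+e)}.$$
Let $v(x)$ be the $Q_h(\cdot|x_0)$-mean of $|\partial F_i(x)|^2$. The function $H$ does not move at this step, and $|F_i-1|\le3$. Bounding KL by $\chi^2$, the step contributes at most
$$Cb^2\sum_{x,x'}P(x)P(x')\,|H(x)-1|^2\,\big(v(x)+v(x')\big). \tag{7}$$

Under $\mathbf S^-$, the $K_j(x)$ are martingales that start at $1$, have modulus below $3$, and never move together. Hence
$$Z=|H(x)-1|^2+\frac1{|\mathcal J|^2}\sum_{j\in\mathcal J}\big(9-|K_j(x)|^2\big)$$
is a positive martingale. It dominates $|H(x)-1|^2$, starts at $Z_0\le16/M$, and does not move when $i$ speaks.

Tilting $\mathbf S^-$ by $Z/Z_0$ therefore changes only the behavior of the other users. So (6) applies under the tilted law, and for every $x'$,
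$$\mathbf E_{\mathbf S^-}\sum_{\text{steps of }i}Z\,v(x')=Z_0\,\mathbf E_{\rm tilted}|F_i(x')-1|^2\le\frac{16}M\cdot\frac{32\varepsilon\eta}{b^2}.$$
By (7) and the bound $2.5$ on the density, user $i$ contributes at most $C\varepsilon\eta/M$. The total divergence is at most $Cn\varepsilon\eta/M$, and Pinsker's inequality completes the proof. ∎

## Appendix

### A. Proof of Lemma 3

Let the set have probability $e^{-\lambda}>0$, and let $Q$ be $q$ conditioned on it. Then
$$D(Q\|q)=\lambda,\qquad D(Q\|\mathrm{uniform})\le\lambda+a^2m/8 .$$

Call $(\sigma_{uj})_u$ column $j$. Let $Q_j$ be its law under $Q$ given the earlier columns. Let $\bar Q_j$ be the product of the marginals of $Q_j$, and let $g_{uj}$ be the means of these marginals.

Under $q$, the corresponding conditional law is a product, and $\bar Q_j$ is the product law closest to $Q_j$. The chain rule and Pinsker's inequality give
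$$\sum_j\mathbf E\,D(Q_j\|\bar Q_j)\le\lambda,\qquad\sum_{j,u}\mathbf E\,g_{uj}^2\le2\lambda+a^2m/4. \tag{8}$$

Put $g_j=\sum_ug_{uj}$ and $V=(\Sigma_j-g_j)^2$. Under $\bar Q_j$, we have $\mathbf EV=s-\sum_ug_{uj}^2$ and $\mathbf EV^2\le3s^2$. Since $V\ge0$, for $\theta\ge0$,
$$\log\mathbf E_{\bar Q_j}e^{-\theta V}\le-\theta\,\mathbf E_{\bar Q_j}V+\tfrac32\theta^2s^2 .$$
The variational formula for KL divergence, optimized over $\theta$, yields
$$\mathbf E_{Q_j}\Sigma_j^2=g_j^2+\mathbf E_{Q_j}V\ge g_j^2+s-\sum_ug_{uj}^2-s\sqrt{6D(Q_j\|\bar Q_j)} .$$

Average over $j$ and over the earlier columns. The first condition in (1) makes the average of $g_j^2$ at least $a^2$. The second condition and (8) then give
$$\frac{a^2}2\le\frac{2\lambda}m+s\sqrt{\frac{6\lambda}m}.$$
Hence $\lambda\ge a^4m/(96s^2)$. ∎

### B. Proof of Lemma 4

Given $(h,\mathcal Z)$, the flags are independent. The probability $w_i$ that $\chi_i=1$ has odds
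$$o_i=\frac{w_i}{1-w_i}=\frac{L_i(h,x_u)}{(s-1)L_i(h,x_{S'_i})}\le\frac{1.25}s .$$
Under $Y_h$, these posterior probabilities evolve as martingales, and the $i$th moves only when user $i$ speaks. Its final value $w'_i$ satisfies $|w'_i-w_i|\le3\varepsilon w_i$. By Lemma 1, there are signs $\omega_i$, uniform under $Y_h$, with conditional means $(w'_i-w_i)/(3\varepsilon w_i)$ given the transcript.

*Part (a).* By Bayes' rule, $dY_h/dY^0_h=\prod_i(1-w_i)/(1-w'_i)$. Each factor is convex in $w'_i$, so
$$\mathbf E_{Y_h}\frac{dY_h}{dY^0_h}\le\prod_i\mathbf E\frac1{1-3\varepsilon o_i\omega_i}=\prod_i\frac1{1-9\varepsilon^2o_i^2}\le\Lambda^2 .$$
The claim follows from Cauchy–Schwarz and $\varphi^2\le\varphi$.

*Part (b).* By Bayes' rule again, $dX_h/dY_h$ is the conditional expectation, given the transcript, of $\prod_i(1+e_i\omega_i)$, where
$$e_i=\frac{3\varepsilon(\chi_i-w_i)}{1-w_i}.$$
Given $(h,\mathcal Z)$, the $e_i$ are independent and centered, with variances $9\varepsilon^2o_i\le\gamma$.

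Let $E$ be a set of transcripts determined by $\mathcal Z$, and put $g(\omega)=Y_h(E\mid\omega)\in[0,1]$. In terms of Fourier coefficients, $X_h(E)=\sum_V\hat g(V)\prod_{i\in V}e_i$. Bonami's hypercontractive inequality [13] states that, for $0\le\gamma\le1$,
$$\sum_V\gamma^{|V|}\hat g(V)^2\le\big(\mathbf E|g|^{1+\gamma}\big)^{2/(1+\gamma)} .$$
Therefore
$$\mathbf E\big[X_h(E)^2\mid h,\mathcal Z\big]\le Y_h(E)^{2-2\gamma}. \tag{9}$$

It remains to make this uniform in time. For $0\le r\le2m$ and a possible value $z$ of $U$, let $\tau_r(z)$ be the first time that $Y_t(z)\ge2^{-r}$. Given $\mathcal Z$, this is a stopping time that does not involve $\chi$. By (9), with $X$ and $Y$ evaluated at time $\tau_r(z)$,
$$\mathbf P\big(U=z,\ X(z)>WY(z)^{1-2\gamma}\big)\le\mathbf E\,\frac{X(z)^2}{WY(z)^{1-2\gamma}}\le\frac{\mathbf P(U=z)}W ,$$
where the expectation is restricted to $\{\tau_r(z)<\infty\}$.

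Sum over $z$, write $\tau_r=\tau_r(U)$, and also apply Lemma 2 to $X$ and to $Y$. Except with probability $3(2m+1)/W$, the following hold for all $0\le r\le2m$:

- $X_{\tau_r}(U)\le W\,Y_{\tau_r}(U)^{1-2\gamma}$;
- neither $X_t(U)$ nor $Y_t(U)$ falls below $2^{-r}/W$ after reaching $2^{-r}$.

Fix $t$. The claim is trivial if $X_t(U)<4^{-m}$, or if $t\ge\tau_0$, since then $Y_t(U)=1$. Otherwise, let $r\le2m$ be the largest index with $t<\tau_r$. One message multiplies a posterior by at most $3$, so $Y_{\tau_r}(U)\le3\cdot2^{-r}$. Hence
$$X_t(U)\le2W\,X_{\tau_r}(U)\le2W^2\,(3\cdot2^{-r})^{1-2\gamma}\le6W^2\,2^{4\gamma m}\,2^{-r}.$$
If $r=2m$, this is at most $\Gamma4^{-m}$. If $r<2m$, then $t\ge\tau_{r+1}$, so $Y_t(U)\ge2^{-r-1}/W$ and the right side is at most $\Gamma\,Y_t(U)$. ∎
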